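# Sliding the threshold: shorter nested confidence intervals for combining unbiased and biased estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Bickel and Ding (2026) combine an unbiased estimator with a more precise but possibly biased one through nested confidence intervals indexed by a bias bound. Their main theorem finds the shortest such intervals around a fixed soft-thresholding estimator. We let the threshold decrease as the interval widens. For every variance ratio and every initial threshold, this gives nested intervals with exact worst-case coverage that are strictly shorter than theirs at all bias bounds but one, where the two coincide. No other nested sequence of soft-thresholding intervals that improves on theirs is shorter than ours at any bound. At the default 95% tuning, as the variance ratio grows, the reduction in length tends to 100% at zero bias and to about 37% under unrestricted bias. In the same limit, our intervals attain the exact trade-off between these two lengths among all nested sequences. With multiple biased estimators, we determine the order of the smallest loss caused by nesting, for every configuration of variance ratios at least one.

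## 1 Introduction

Empirical researchers often have two estimates of one quantity, a credible one that is noisy and a precise one that may be biased. Two standard examples follow.

**Example 1.1.** A small randomized trial estimates a treatment effect without bias. A large observational study has a smaller standard error but may be confounded.

**Example 1.2.** A valid instrument yields a consistent estimate of a regression coefficient. Least squares is often far more precise but is biased under endogeneity.

Lin, Bickel and Ding (2026), henceforth LBD, treat such problems as a sensitivity analysis. For each bound $b$ on the relative bias they report a confidence interval, and they require the intervals to be nested in $b$. Nesting ensures that a test changes its conclusion at most once, at a bound they call the b-value. Their Theorem 3.3 gives the shortest symmetric intervals around the soft-thresholding estimator, which is the procedure they recommend. Nesting, however, does not require a common center. This raises our first question:

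> *Can the intervals be shortened at all bias bounds simultaneously while remaining nested?*

Theorem 3.2 shows that they can, by holding the sum of the threshold and the half-length constant. It also shows that this rule gives the uniformly shortest improvement among soft-thresholding intervals. We then remove the restriction to soft-thresholding:

> *How short can any nested sequence of confidence intervals be?*

Theorems 3.3 and 3.4 give the exact answer for the two ends of the sequence as the biased estimator becomes precise. Theorem 3.3 also bounds the loss at every intermediate bias bound. Theorem 4.1 answers the question up to constants for any number of biased estimators.

For a single known bound, the problem is well understood. Donoho (1994) shows that affine fixed-length intervals are nearly minimax, and Armstrong and Kolesár (2021) develop them for sensitivity analysis. These intervals are not nested, and those for $b=0$ and $b=\infty$ can be disjoint. Zeytinoglu and Mintz (1984) solve the fixed-length problem for a bounded normal mean, and one of our lower bounds adapts their use of equally spaced hypotheses.

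Trading performance at zero bias against worst-case performance follows Bickel (1984), who also treats confidence intervals. Armstrong, Kline and Sun (2025) study fixed-length intervals around estimators that do not depend on $b$. Our lower bound for common centers applies to every such construction. Intervals whose endpoints switch between those of a restricted and an unrestricted interval appear in Cox (2026), for one inequality restriction. You, Yi and Cao (2026) find sharp radii in growing dimension for a single confidence ball that uses no bias bound. To our knowledge, the optimal length of a nested sequence has not been studied.

**Notation.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $c_a=\bar\Phi^{-1}(a)$. We write $[x\pm L]$ for $[x-L,x+L]$ and $x_+$ for $\max(x,0)$. The significance level is $\zeta\in(0,1/2)$, and $z=c_{\zeta/2}$.

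## 2 Problem setup and a review of soft-thresholding

### 2.1 Problem setup

**Assumption 2.1.** The estimators $\hat\tau_0\sim N(\tau,\sigma_0^2)$ and $\hat\tau_1\sim N(\tau+\Delta,\sigma_1^2)$ are independent. The variances are known and positive, and $(\tau,\Delta)\in\mathbb R^2$ is unknown.

Put $\gamma=\sigma_0^2/\sigma_1^2$. Throughout, we choose units so that $\sigma_0=1$.

**Definition 2.1.** A random interval $C(b)$ is *valid* at $b\in[0,\infty]$ if it covers $\tau$ with probability at least $1-\zeta$ for all $\tau$ and all $|\Delta|\le b$. Its *half-length* is half the supremum of its length over the data. Let $\ell^*(b)$ be the infimum of the half-lengths of all intervals valid at $b$. A sequence $\{C(b)\}$ is *nested* if $C(b)\subset C(b')$ for all data and all $b\le b'$.

The benchmark $\ell^*(b)$ allows nonlinear procedures designed for the single bound $b$. The b-value of a valid nested sequence is $b^*=\inf\{b:0\in C(b)\}$.

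### 2.2 Soft-thresholding: a review

The precision-weighted estimator is $\hat\tau_{\rm PW}=(\hat\tau_0+\gamma\hat\tau_1)/(1+\gamma)$. The soft-thresholding estimator with threshold $k\ge0$ is
$$\hat\tau(k)=\operatorname{median}\{\hat\tau_0-k,\ \hat\tau_{\rm PW},\ \hat\tau_0+k\}.$$
The estimator of LBD with tuning parameter $\alpha\in(0,1)$ is $\hat\tau(k_\alpha)$, where $k_\alpha=\{\gamma/(1+\gamma)\}^{1/2}c_{\alpha/2}$. Define
$$p(\Delta,L,k)=\tfrac12\mathrm P_\Delta(|\hat\tau(k)-\tau|>L),$$
taking the limit when $\Delta=\infty$. Let $\ell(b,k)$ be the solution in $L$ of $p(b,L,k)=\zeta/2$.

Theorem 3.3 of LBD states that $p$ is even in $\Delta$ and increasing in $|\Delta|$. Hence
$$C_{\rm ST}(b)=[\hat\tau(k_\alpha)\pm\ell(b,k_\alpha)]$$
is the shortest valid fixed-length interval centered at $\hat\tau(k_\alpha)$. This is the result we improve.

## 3 Confidence intervals and the b-value

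### 3.1 Confidence interval based on a sliding threshold

We start from a convenient form of the noncoverage probability. Let
$$G_\Delta(y)=\tfrac12\bar\Phi\{\sqrt\gamma(y-\Delta)\}+\tfrac12\bar\Phi\{\sqrt\gamma(y+\Delta)\},\qquad G_\infty\equiv\tfrac12 .$$

**Lemma 3.1.** For $L,k\ge0$,
$$p(\Delta,L,k)=\bar\Phi(L+k)+\int_{-k}^k\phi(L+t)\,G_\Delta(L-t/\gamma)\,dt. \tag{3.1}$$

Fix $d>z$. For $0\le L\le d$, define the *sliding interval*
$$\mathcal S_d(L)=[\hat\tau(d-L)\pm L].$$
It is obtained by translating $[\hat\tau_{\rm PW}\pm L]$ by the least amount that places it inside $[\hat\tau_0\pm d]$.

**Theorem 3.1.** For each $b\in[0,\infty]$, the equation $p(b,L,d-L)=\zeta/2$ has a unique solution $L=\ell_d(b)$ in $(0,d)$, and $\ell_d$ is strictly increasing. The intervals $C_d(b)=\mathcal S_d\{\ell_d(b)\}$ are nested. The infimum of the coverage of $C_d(b)$ over $|\Delta|\le b$ is exactly $1-\zeta$.

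Given $d$, each interval requires one bisection, just as $C_{\rm ST}(b)$ does. All the intervals contain $\hat\tau(d)$, which can serve as a prespecified point estimate. With $d$ held fixed, they are also nested across the levels $\zeta$ that satisfy $c_{\zeta/2}<d$.

### 3.2 Comparison with the fixed threshold

The next theorem is our main result. It selects $d$ from $(\gamma,\alpha,\zeta)$ alone.

**Theorem 3.2.** Let $\gamma>0$, $\alpha\in(0,1)$ and $\zeta\in(0,1/2)$. There is a unique $b^\dagger\in(0,\infty)$ such that
$$\phi(L-k)\,G_{b^\dagger}(L+k/\gamma)=\phi(L+k)\{1-G_{b^\dagger}(L-k/\gamma)\} \tag{3.2}$$
holds with $k=k_\alpha$ and $L=\ell(b^\dagger,k_\alpha)$. Put $d=k_\alpha+\ell(b^\dagger,k_\alpha)$. Then $d>z$, and the following hold.

(a) We have $C_d(b^\dagger)=C_{\rm ST}(b^\dagger)$, and
$$\ell_d(b)<\ell(b,k_\alpha)\qquad\text{for every }b\in[0,\infty]\setminus\{b^\dagger\}.$$

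(b) Let $[\hat\tau\{\kappa(b)\}\pm L(b)]$ be any valid nested sequence, with nonrandom $\kappa(b),L(b)\in[0,\infty)$. If $L(b^\dagger)\le\ell(b^\dagger,k_\alpha)$, then $L(b)\ge\ell_d(b)$ for every $b$.

We note two consequences. First, no tuning of the fixed threshold escapes the improvement in (a). The proof shows that $k_\alpha$ is the best threshold only at $b^\dagger$. It is too small below $b^\dagger$ and too large above it, and sliding corrects both errors without overshooting. Second, the class in (b) contains $C_{\rm ST}$ and every valid nested soft-thresholding sequence that is nowhere longer. This class has a uniformly shortest member, namely $C_d$.

### 3.3 Comparison with arbitrary confidence intervals

For $d>z$, define $r(d)$ and $m(d)$ by
$$\{2\Phi(d)-1\}\{2\Phi(r(d))-1\}=1-\zeta,\qquad m(d)=\tfrac12\{d+c_{\zeta-\bar\Phi(d)}\}.$$
As $d$ ranges over $(z,\infty)$, so does $r(d)$.

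**Theorem 3.3.** For all $\gamma>0$ and $d>z$, we have $\ell_d(\infty)=m(d)$. For every $b\in[0,\infty]$,
$$\ell_d(b)\le\min\Big\{m(d),\ \frac{r(d)}{\sqrt{1+\gamma}}+\frac{\gamma b}{1+\gamma}\Big\} \tag{3.3}$$
and
$$\frac{\ell_d(b)}{\ell^*(b)}\le\max\Big\{1.4,\ \frac{1.03\max\{m(d),r(d)\}}{c_\zeta}\Big\}. \tag{3.4}$$

Thus, for every $\gamma$, the half-length is at most $r(d)\sigma_1$ at $b=0$ and equals $m(d)$ at $b=\infty$. The following theorem shows that this pair of guarantees is sharp.

**Theorem 3.4.** Fix $d>z$ and $\bar m<\infty$. Suppose that, for arbitrarily large $\gamma$, there are intervals $C(0)\subset C(\infty)$, valid at $0$ and $\infty$, with half-lengths at most $r(d)\sigma_1$ and $\bar m$, respectively.

(a) Then $\bar m\ge m(d)$.

(b) If the two intervals also have a common midpoint, then $\Phi(d-\bar m)-\Phi(-d-\bar m)\le\zeta$.

At conventional levels, (b) requires $\bar m$ to be at least about $d+c_\zeta$, which is nearly twice $m(d)$. For precise biased estimators, therefore, no choice of a common center can match the sliding intervals.

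LBD use $\alpha=\zeta=0.05$ as their default. The next result quantifies the gain when $\alpha=\zeta$.

**Corollary 3.1.** Let $\alpha=\zeta$, take $d$ from Theorem 3.2, and let $\gamma\to\infty$. Then $d\to z+L_\circ$, where $L_\circ>0$ is the unique root of
$$\frac{\bar\Phi(L-z)+e^{2Lz}\bar\Phi(L+z)}{1+e^{2Lz}}=\frac\zeta2. \tag{3.5}$$
Moreover, $\ell(0,k_\alpha)/\sigma_1\to\infty$ and $\ell_d(0)/\ell(0,k_\alpha)\to0$.

For $\zeta=0.05$, the limit of $d$ is about $2.87$. The table gives the limiting half-lengths. Its entries are rounded evaluations of the formulas above, and no proof uses them.

| Sequence | $b=0$, in units of $\sigma_1$ | $b=\infty$, in units of $\sigma_0$ | Largest ratio to $\ell^*(b)$ |
|---|---|---|---|
| $C_{\rm ST}$ of LBD | diverges | $3.60$ | diverges |
| Any common center | if bounded | $\ge3.60$ | $\ge1.83$ |
| Sliding, $C_d$ | $\le2.00$ | $2.27$ | $\le1.43$ |

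**Remark 3.1 (Computing the b-value).** The lower endpoint of $\mathcal S_d(L)$ is
$$\max\{\hat\tau_0-d,\ \min(\hat\tau_{\rm PW}-L,\ \hat\tau_0+d-2L)\},$$
and the upper endpoint is analogous. Hence $b^*=\infty$ if $|\hat\tau_0|>d$. Otherwise, $0\in\mathcal S_d(L)$ exactly when
$$L\ge U:=\min\big[\,|\hat\tau_{\rm PW}|,\ \{d+\operatorname{sign}(\hat\tau_{\rm PW})\hat\tau_0\}/2\,\big].$$
Then $b^*=0$ if $U\le\ell_d(0)$, and $b^*=\infty$ if $U\ge m(d)$. In the remaining case, $b^*$ is the unique root of $p(b,U,d-U)=\zeta/2$. Since $C_d$ and $C_{\rm ST}$ have different centers, shorter intervals need not give a larger b-value on every data set.

### 3.4 Generalization to the dependent case

Suppose that the estimators are jointly normal with correlation $\varrho\in(-1,1)$ and that $\varrho\sigma_1\ne1$. As in Section 3.5 of LBD, replace $\hat\tau_1$ by $(\hat\tau_1-\varrho\sigma_1\hat\tau_0)/(1-\varrho\sigma_1)$ and $b$ by $b/|1-\varrho\sigma_1|$. The new estimator is independent of $\hat\tau_0$. Theorems 3.1–3.3 hold for every variance ratio, so they apply to the transformed problem.

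## 4 Generalization to multiple estimators

### 4.1 Setup

**Assumption 4.1.** The estimators $\hat\tau_j\sim N(\tau+\Delta_j,\sigma_j^2)$, $j=0,\ldots,K$, are independent, with $\Delta_0=0$, $\sigma_0=1$ and known $\gamma_j=\sigma_j^{-2}\ge1$.

For $\boldsymbol b\in[0,\infty]^K$, validity now refers to $|\Delta_j|\le b_j$ for all $j$, and nesting refers to the coordinatewise order. For a valid nested sequence $C$, define
$$R(C)=\sup_{\boldsymbol b}\frac{\text{half-length of }C(\boldsymbol b)}{\ell^*(\boldsymbol b)}.$$
Two summaries of the variances determine how small $R(C)$ can be:
$$\Gamma=1+\sum_{j=1}^K\gamma_j-\max_{1\le j\le K}\gamma_j,\qquad \nu=\max_{t>0}\#\{1\le j\le K:t/2<\sigma_j\le t\}.$$
Here $\nu$ is the largest number of biased estimators of comparable precision, and $\nu\le K\le\Gamma$.

### 4.2 Confidence intervals

Set $b_0=0$. For nonempty $S\subset\{0,\ldots,K\}$, put
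$$\sigma_S=\Big(\sum_{j\in S}\sigma_j^{-2}\Big)^{-1/2},\qquad \hat\tau_S=\sigma_S^2\sum_{j\in S}\hat\tau_j/\sigma_j^2,\qquad b_S=\max_{j\in S}b_j.$$
Let $A$ be the $1-\zeta$ quantile of $\max_S\sigma_S|\sum_{j\in S}Z_j/\sigma_j|$, where the $Z_j$ are independent standard normals. Following the idea of intersecting intervals in adaptive estimation (Lepski, 1990; Goldenshluger and Nemirovski, 1997), define
$$C_\cap(\boldsymbol b)=\bigcap_S\,[\hat\tau_S\pm(A\sigma_S+b_S)].$$

**Theorem 4.1.** Let Assumption 4.1 hold and let $\zeta\le0.1$. The following hold up to factors depending only on $\zeta$.

(a) The infimum of $R(C)$ over valid nested sequences that are never empty is of order $\sqrt\Gamma$. The sliding intervals with $d=c_{\zeta/4}$, based on $\hat\tau_0$ and the most precise biased estimator, attain this order.

(b) The infimum over all valid nested sequences is of order $\sqrt{\nu+\log K}$. The sequence $C_\cap$ attains this order.

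The intervals in Section 5 of LBD are never empty, so the lower bound in (a) applies to them. With two biased estimators having the same variance ratio $\gamma$, they lose a factor of order at least $\sqrt\gamma$, whereas $C_\cap$ loses a bounded factor. The cost is that $C_\cap(\boldsymbol b)$ can be empty, and (a) shows that this cost is unavoidable. An empty interval rejects the bound $\boldsymbol b$ at level $\zeta$, in the spirit of the falsification frontier of Masten and Poirier (2021).

## 5 Discussion

A sensitivity analysis needs nested intervals, and a common center is an expensive way to obtain them. Sliding the threshold shortens the intervals of LBD for every variance ratio. Our exact optimality result at finite $\gamma$ concerns soft-thresholding intervals. Against arbitrary procedures, we obtain the exact limiting trade-off between $b=0$ and $b=\infty$, and a constant-factor guarantee in between. We do not claim that the constant in (3.4) is sharp.

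## References

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica*. arXiv:2305.14265.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12, 864–879.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32, 552–576.

Cox, G. F. (2026). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6, 135–170.

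Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Lin, Z., Bickel, P. J. and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

Masten, M. A. and Poirier, A. (2021). Salvaging falsified instrumental variable models. *Econometrica* 89, 1449–1469.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

You, L., Yi, J. and Cao, L. (2026). Honest confidence balls with auxiliary data. arXiv:2612.13856.

Zeytinoglu, M. and Mintz, M. (1984). Optimal fixed size confidence procedures for a restricted parameter space. *Annals of Statistics* 12, 945–957.

## Appendix A: Proofs of the main results

### A.1 Proof of Lemma 3.1 and Theorem 3.1

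Put $V=\hat\tau_0-\tau$ and $Y=\hat\tau_1-\tau$. The event $\hat\tau(k)-\tau>L$ always occurs when $V>L+k$ and never occurs when $V\le L-k$. When $V=L+t$ with $|t|<k$, it occurs exactly when $Y>L-t/\gamma$. Also,
$$\mathrm P_\Delta\{\hat\tau(k)-\tau<-L\}=\mathrm P_{-\Delta}\{\hat\tau(k)-\tau>L\}.$$
Averaging the two tails gives (3.1).

We next differentiate (3.1). The subscripts $\Delta,L,k$ on $p$, $J$ and $H$ below denote partial derivatives. For $0\le\Delta<\infty$, write $G=G_\Delta$ and $\beta=1+1/\gamma$, and define
$$f_\pm(y)=\tfrac12\sqrt\gamma\,\phi\{\sqrt\gamma(y\mp\Delta)\},\qquad f=f_++f_-,\qquad a_\pm=\phi(L)f_\pm(L),$$
$$I=\phi(L-k)G(L+k/\gamma),\qquad O=\phi(L+k)\{1-G(L-k/\gamma)\},$$
$$q(t)=\phi(L+t)f(L-t/\gamma),\qquad J=\int_{-k}^ke^{\Delta t-\beta t^2/2}\,dt.$$
Then $G'=-f$ and $\partial G/\partial\Delta=f_+-f_-$. Expanding the squares gives
$$\phi(L+t)f_\pm(L-t/\gamma)=a_\pm e^{\mp\Delta t-\beta t^2/2}.$$
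Since $J_k=2\cosh(\Delta k)e^{-\beta k^2/2}$, it follows that
$$\int_{-k}^kq(t)\,dt=(a_++a_-)J,\qquad q(k)+q(-k)=(a_++a_-)J_k. \tag{A.1}$$
Differentiating (3.1), with one integration by parts for $p_L$, gives
$$p_\Delta=(a_+-a_-)J,\qquad p_k=I-O,\qquad p_L=-I-O-\beta(a_++a_-)J. \tag{A.2}$$
At $\Delta=\infty$, we have $p=\{\bar\Phi(L+k)+\bar\Phi(L-k)\}/2$, $p_k=I-O$ and $p_L=-I-O$.

Thus $p_\Delta>0$ for finite $\Delta,L,k>0$, and $|p_k|<-p_L$ throughout. In particular, $p(b,L,d-L)$ is strictly decreasing in $L$. It equals $1/2$ at $L=0$ and $\bar\Phi(d)<\zeta/2$ at $L=d$. This proves existence and uniqueness of $\ell_d(b)$.

Since $p$ is even in $\Delta$ and strictly increasing in $|\Delta|$, the function $\ell_d$ is strictly increasing and the worst-case coverage is $1-\zeta$. Finally, $|\hat\tau(k)-\hat\tau(k')|\le|k-k'|$, so $\mathcal S_d(L)\subset\mathcal S_d(L')$ whenever $L\le L'$. ∎

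### A.2 Proof of Theorem 3.2

Write $H=p_k=I-O$, so that (3.2) reads $H=0$.

**Lemma A.1.** Let $L,k>0$.

(i) We have $H(0,L,k)<0<H(\infty,L,k)$. Wherever $H=0$, we have $H_k>0$.

(ii) For $0\le\Delta<\infty$, we have $J(H_k-H_L)<J_k(p_k-p_L)$.

*Proof.* (i) Let $\psi(u)$ be the value of $a_+-a_-$ at $\Delta=u$. It is positive for $u>0$ and does not depend on $k$. By (A.2),
$$H_\Delta=2\psi(\Delta)\cosh(\Delta k)e^{-\beta k^2/2}.$$
For $W\sim N(L,1/\gamma)$,
$$2\int_0^\infty\psi(u)\sinh(uk)\,du=\phi(L)\,\mathrm E\sinh(kW)=\phi(L)e^{k^2/(2\gamma)}\sinh(Lk).$$
Also, $H(\infty,L,k)=\phi(L)e^{-k^2/2}\sinh(Lk)$. Integrating $H_\Delta$ from $\Delta$ to $\infty$ therefore yields
$$H=2e^{-\beta k^2/2}\Big\{\int_0^\Delta\psi(u)\sinh(uk)\,du-\int_\Delta^\infty\psi(u)e^{-uk}\,du\Big\}.$$
The expression in braces is negative at $\Delta=0$, is positive at $\Delta=\infty$, and has a positive derivative in $k$. This proves (i).

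(ii) Direct differentiation gives
$$(\partial_k-\partial_L)I=2(L-k)I+(1-1/\gamma)q(-k),\qquad(\partial_k-\partial_L)O=-\beta q(k).$$
By (A.1) and (A.2),
$$H_k-H_L=2\{(L-k)I-q(-k)/\gamma\}+\beta(a_++a_-)J_k,$$
$$p_k-p_L=2I+\beta(a_++a_-)J.$$
It therefore suffices to show that
$$J\{(L-k)I-q(-k)/\gamma\}<J_kI. \tag{A.3}$$
The inequality $\phi(x)>x\bar\Phi(x)$ holds for all real $x$. Applying it to both terms of $f$ gives $f(y)>\gamma(y-\Delta)G(y)$. At $y=L+k/\gamma$, this implies
$$(L-k)I-q(-k)/\gamma<(\Delta-\beta k)I.$$
Moreover,
$$(\Delta-\beta k)J\le\int_{-k}^k(\Delta-\beta t)e^{\Delta t-\beta t^2/2}\,dt=2\sinh(\Delta k)e^{-\beta k^2/2}<J_k.$$
The last two displays give (A.3). ∎

We now prove the theorem. Put $h(b,k)=H\{b,\ell(b,k),k\}$.

*Step 1: varying the threshold at a fixed bound.* Fix $b\in[0,\infty]$. By the implicit function theorem, $\partial_k\ell=-p_k/p_L$. This derivative has the sign of $h$ and lies in $(-1,1)$. Hence $k+\ell(b,k)$ is strictly increasing in $k$, starting from $\ell(b,0)=z$.

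At a zero $k>0$ of $h(b,\cdot)$, we have $\partial_k\ell=0$, so $\partial_kh=H_k>0$ by Lemma A.1(i). Thus $h(b,\cdot)$ has at most one zero in $(0,\infty)$, where it passes from negative to positive. For $k>0$, it follows that
$$\begin{aligned}h(b,k)\ge0&\implies\ell(b,\cdot)\text{ is strictly increasing on }[k,\infty),\\ h(b,k)\le0&\implies\ell(b,\cdot)\text{ is strictly decreasing on }[0,k].\end{aligned} \tag{A.4}$$

*Step 2: moving along a sliding sequence.* Fix any $d>z$ and put $k_d(b)=d-\ell_d(b)$. This function is positive and strictly decreasing, and $\ell_d(b)=\ell\{b,k_d(b)\}$. For $0<b<\infty$, implicit differentiation gives $\ell_d'=p_\Delta/(p_k-p_L)$. By (A.2) and Lemma A.1(ii),
$$\frac{\mathrm d}{\mathrm db}h\{b,k_d(b)\}=H_\Delta-(H_k-H_L)\ell_d'=(a_+-a_-)\Big\{J_k-\frac{J(H_k-H_L)}{p_k-p_L}\Big\}>0.$$

*Step 3: part (a).* The function $h(\cdot,k_\alpha)$ is continuous on $[0,\infty]$. By Lemma A.1(i), it is negative at $0$ and positive at $\infty$. Let $b^\dagger$ be any zero, and define $d$ as in the theorem. Step 1 gives $d>z$. By construction, $k_d(b^\dagger)=k_\alpha$, so $C_d(b^\dagger)=C_{\rm ST}(b^\dagger)$.

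Step 2, together with Lemma A.1(i) at $b=0$ and $b=\infty$, gives
$$\begin{aligned}b>b^\dagger&\implies k_d(b)<k_\alpha\ \text{ and }\ h\{b,k_d(b)\}>0,\\ b<b^\dagger&\implies k_d(b)>k_\alpha\ \text{ and }\ h\{b,k_d(b)\}<0.\end{aligned} \tag{A.5}$$
In both cases, (A.4) yields $\ell_d(b)<\ell(b,k_\alpha)$. By Step 1, $h(b,k_\alpha)$ is positive in the first case and negative in the second. Hence $b^\dagger$ is unique.

*Step 4: part (b).* Validity means that $L(b)\ge\ell\{b,\kappa(b)\}$. By (A.4), $k_\alpha$ is the unique minimizer of $\ell(b^\dagger,\cdot)$. The hypothesis therefore forces $\kappa(b^\dagger)=k_\alpha$ and $\kappa(b^\dagger)+L(b^\dagger)=d$.

When $\hat\tau_{\rm PW}-\hat\tau_0$ is large, the upper endpoint of the interval is $\hat\tau_0+\kappa(b)+L(b)$. Nesting thus implies that $\kappa+L$ is nondecreasing.

Let $b<b^\dagger$. Then $\kappa(b)+\ell\{b,\kappa(b)\}\le d$, so $\kappa(b)\le k_d(b)$ by Step 1. Now (A.4) and (A.5) give $L(b)\ge\ell_d(b)$.

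Let $b>b^\dagger$, and suppose that $L(b)<\ell_d(b)$. Then $\kappa(b)\ge d-L(b)>k_d(b)$. Now (A.4) and (A.5) give $L(b)>\ell_d(b)$, a contradiction. ∎

### A.3 Proof of Theorem 3.3

At $b=\infty$, the defining equation is $\bar\Phi(d)+\bar\Phi(2L-d)=\zeta$. Hence $\ell_d(b)\le\ell_d(\infty)=m(d)$.

Put $\rho=(1+\gamma)^{-1/2}$, so that $\hat\tau_{\rm PW}\sim N\{\tau+(1-\rho^2)\Delta,\rho^2\}$. Let $L=r(d)\rho+(1-\rho^2)b$. To prove (3.3), we may assume that $L<d$. By construction,
$$\mathcal S_d(L)\supset[\hat\tau_{\rm PW}\pm L]\cap[\hat\tau_0\pm d].$$
The inequality of Šidák (1967) states that a centered Gaussian pair satisfies
$$\mathrm P(|X_1|\le x_1,|X_2|\le x_2)\ge\mathrm P(|X_1|\le x_1)\,\mathrm P(|X_2|\le x_2).$$
By the definition of $r(d)$, the intersection therefore has coverage at least $1-\zeta$ for $|\Delta|\le b$. This proves (3.3).

For (3.4), we use a standard two-point bound. Suppose that two parameter values allowed by $b$ have targets $\pm t$, and that their mean vectors are at Mahalanobis distance less than $2c_\zeta$. Their total variation distance is then less than $1-2\zeta$. Every valid interval must contain both targets for some data, so
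$$\ell^*(b)\ge t. \tag{A.6}$$

Let $M=\max\{m(d),r(d)\}$ and $\bar b=M/(1+\rho)$, and let $R_0$ be the right side of (3.4). By (3.3),
$$\ell_d(b)\le M\rho+(1-\rho^2)\min(b,\bar b).$$
Since $\ell^*$ is nondecreasing, it suffices to prove (A.6) for $b\le\bar b$ with $t=\{M\rho+(1-\rho^2)b\}/R_0$.

Take $\tau=\pm t$ and $\mathrm E\hat\tau_1=\pm(t-b)_+$. The squared half-distance is $t^2+\gamma(t-b)_+^2$, which is convex in $b$. It equals $(M/R_0)^2$ at $b=0$. Since $R_0\ge1.4$, its value at $\bar b$ is at most
$$\Big(\frac M{R_0}\Big)^2\Big\{1+\frac{(1-\rho)(\rho-0.4)_+}{\rho}\cdot\frac{(\rho-0.4)_+}{\rho(1+\rho)}\Big\}.$$
The first fraction in braces is at most $1.4-2\sqrt{0.4}<0.14$. The second is increasing on $[0.4,1]$ and so is at most $0.3$. Hence the squared half-distance is at most $1.042(M/R_0)^2<c_\zeta^2$ on $[0,\bar b]$, and (A.6) applies. ∎

### A.4 Proof of Theorem 3.4

Write $s=\sigma_1$, which tends to zero along the given values of $\gamma$. Fix $h>0$. For $j\in\mathbb Z$, let $\mathrm P_j$ be the law obtained by drawing $\mu$ uniformly from $[0,1]$ and setting $\tau=\mu+jh$ and $\Delta=-jh$. Write $\hat\tau_1=\mu+sZ$ and $X=\hat\tau_0-\hat\tau_1$. Under $\mathrm P_j$, we have $\tau=\hat\tau_1+jh-sZ$.

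Given $Z$, the variables $X\sim N(jh-sZ,1)$ and $\hat\tau_1\sim\mathrm{Unif}[sZ,1+sZ]$ are independent. Hence the law of $(X,\hat\tau_1,Z)$ is within total variation distance $2s$ of
$$\mathrm Q_j=N(jh,1)\otimes\mathrm{Unif}[0,1]\otimes N(0,1).$$
Under $\mathrm Q_j$, the variable $Z$ is independent of the data $(X,\hat\tau_1)$. All $o(1)$ terms below are uniform in $j$.

(a) Suppose that $\bar m<m(d)$. Choose $h\in(2\bar m,2m(d))$ and put $\eta=(h-2\bar m)/3$. The events
$$E_j=\{C(\infty)\text{ meets }[\hat\tau_1+jh\pm\eta]\}$$
depend only on the data and are disjoint. Validity of $C(\infty)$ gives $\mathrm Q_j(E_j)\ge1-\zeta-o(1)$.

An interval of length $2r(d)$ has standard normal probability at most $2\Phi(r(d))-1$. Since $C(0)\subset C(\infty)$, validity of $C(0)$ gives
$$1-\zeta\le\mathrm Q_0\{E_0,\ \hat\tau_1-sZ\in C(0)\}+o(1)\le\{2\Phi(r(d))-1\}\mathrm Q_0(E_0)+o(1). \tag{A.7}$$
Thus $\mathrm Q_0(E_0)\ge2\Phi(d)-1-o(1)$. One of $\bigcup_{i>0}E_i$ and $\bigcup_{i<0}E_i$ therefore has $\mathrm Q_0$-probability at most $\bar\Phi(d)+o(1)$. The two cases are symmetric, so assume it is the first.

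Write $e_j=\mathrm Q_j(\bigcup_{i>j}E_i)=\bar\Phi(u_j)$. The Neyman–Pearson lemma gives $\mathrm Q_{j+1}(\bigcup_{i>j}E_i)\le\Phi(h-u_j)$. Subtracting $\mathrm Q_{j+1}(E_{j+1})$ yields
$$e_{j+1}\le\zeta-\bar\Phi(h-u_j)+o(1). \tag{A.8}$$

The function $\bar\Phi(u)+\bar\Phi(h-u)$ is increasing for $u\ge h/2$. It exceeds $\zeta$ at $u=d$, because $h<2m(d)$. Also, $h/2<m(d)<d$. We can therefore choose $d'<d$ and $\varepsilon>0$ such that this function is at least $\zeta+2\varepsilon$ on $[d',\infty]$.

For small $s$, we have $u_0\ge d'$, and (A.8) shows that $u_j\ge d'$ implies $e_{j+1}\le e_j-\varepsilon$. By induction, $e_j\le e_0-j\varepsilon$ for all $j\ge0$. This is impossible.

(b) Let $T$ be the common midpoint. Choose $h>\bar m$, put $\eta=(h-\bar m)/3$, and let $E=\{|T-\hat\tau_1|\le\eta\}$. Under $\mathrm P_0$, the event $\tau\in C(0)$ implies $|T-\hat\tau_1|\le s\{r(d)+|Z|\}$. Hence (A.7) holds with $E$ in place of $E_0$, and $\mathrm Q_0(E)\ge2\Phi(d)-1-o(1)$.

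Under $\mathrm P_{\pm1}$, the events $E$ and $s|Z|\le\eta$ together imply $|T-\tau|>\bar m$. Hence $\mathrm Q_{\pm1}(E)\le\zeta+o(1)$.

The likelihood ratio of $(\mathrm Q_1+\mathrm Q_{-1})/2$ to $\mathrm Q_0$ is proportional to $\cosh(hX)$. By the Neyman–Pearson lemma, sets of the form $\{|X|\le x\}$ minimize the mixture probability for a given $\mathrm Q_0$-probability. Letting $s\to0$ gives $\Phi(d-h)-\Phi(-d-h)\le\zeta$. Finally, let $h\downarrow\bar m$. ∎

### A.5 Proof of Corollary 3.1

We have $k_\alpha\to z$. Put $L^\dagger=\ell(b^\dagger,k_\alpha)$, which lies in $(0,z)$ by (A.4). Consider a subsequence along which $L^\dagger\to L$ and $G_{b^\dagger}(L^\dagger)\to g$.

Since $|G_\Delta'|\le\sqrt\gamma$, shifting the argument of $G_{b^\dagger}$ by at most $k_\alpha/\gamma$ changes its value by $o(1)$. Equations (3.1) and (3.2) therefore give
$$g\bar\Phi(L-z)+(1-g)\bar\Phi(L+z)=\zeta/2,\qquad g\phi(L-z)=(1-g)\phi(L+z).$$
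Thus $g=(1+e^{2Lz})^{-1}$, and $L$ solves (3.5).

The left side of (3.5) is a weighted average of two decreasing functions, with increasing weight on the smaller one. It decreases strictly from $1/2$ to $0$ on $[0,\infty)$. Hence $L=L_\circ>0$, and $d\to z+L_\circ$.

Suppose that $\sqrt\gamma\,\ell(0,k_\alpha)\to x<\infty$ along a subsequence. Then (3.1) gives $\zeta/2=\bar\Phi(z)+(1-\zeta)\bar\Phi(x)>\zeta/2$, a contradiction. So $\sqrt\gamma\,\ell(0,k_\alpha)\to\infty$, whereas $\sqrt\gamma\,\ell_d(0)\le r(d)$ stays bounded. ∎

### A.6 Proof of Theorem 4.1

For $S\subset\{1,\ldots,K\}$, let $\boldsymbol b^S$ equal $0$ on $S$ and $\infty$ elsewhere. Put $\omega(\boldsymbol b)=\min_S(\sigma_S+b_S)$, where the minimum is over nonempty $S\subset\{0,\ldots,K\}$. We first show that
$$\omega(\boldsymbol b)/2\le\ell^*(\boldsymbol b)\le\min_S(z\sigma_S+b_S). \tag{A.9}$$
The upper bound holds because $[\hat\tau_S\pm(z\sigma_S+b_S)]$ is valid.

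For the lower bound, let $t=\omega(\boldsymbol b)/2$ and $S=\{j:b_j\le t\}$. This set contains $0$, and $\sigma_S\ge\omega(\boldsymbol b)-b_S\ge t$. Take $\tau=\pm t$, with means $\pm t$ on $S$ and zero elsewhere. Both parameter values are allowed by $\boldsymbol b$. Their distance is $2t/\sigma_S\le2<2c_\zeta$, so the argument for (A.6) applies.

*Part (a), lower bound.* Assign the indices $1,\ldots,K$ one at a time to whichever of two sets $S,S'$ has the smaller sum of $\gamma_j$. The final sums differ by at most $\max_j\gamma_j$, so each is at least $(\Gamma-1)/2$. By (A.9), both $\ell^*(\boldsymbol b^S)$ and $\ell^*(\boldsymbol b^{S'})$ are at most $z\sqrt{2/\Gamma}$.

Give the biased estimators mean $1$ on $S$ and mean $-1$ on $S'$. Then $\tau=1$ is allowed by $\boldsymbol b^S$, and $\tau=-1$ is allowed by $\boldsymbol b^{S'}$. The two mean vectors are at distance $2<2c_\zeta$. Hence $1\in C(\boldsymbol b^S)$ and $-1\in C(\boldsymbol b^{S'})$ hold together for some data. Both intervals contain the nonempty set $C(\boldsymbol 0)$, so one of them has length at least $1$. Thus $R(C)\ge\sqrt\Gamma/(2\sqrt2z)$.

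*Part (a), upper bound.* Suppose that $\gamma_1$ is the largest ratio. By (3.3), the sliding intervals have half-length at most a constant times $\min(1,\sigma_1+b_1)$.

If $1\notin S$, then $\sigma_S\ge\Gamma^{-1/2}$. If $1\in S$, then $b_S\ge b_1$ and $\sigma_S\ge(\gamma_1+\Gamma)^{-1/2}\ge\sigma_1(2\Gamma)^{-1/2}$. Hence $\omega(\boldsymbol b)\ge(2\Gamma)^{-1/2}\min(1,\sigma_1+b_1)$, and (A.9) gives the claim.

*Part (b), upper bound.* The sequence $C_\cap$ is nested, and it is valid by the definition of $A$. Since $A\ge z>1$, its half-length is at most $A\omega(\boldsymbol b)$. Hence $R(C_\cap)\le2A$, and it remains to bound $A$.

For $t\in\{2^i:i\in\mathbb Z\}$, let $F_t$ be the maximum of $\sigma_S|\sum_{j\in S}Z_j/\sigma_j|$ over sets with $t/2<\sigma_S\le t$. If $j$ is the most precise member of $S$, then $\sigma_j/\sqrt{K+1}\le\sigma_S\le\sigma_j$. So at most $(K+2)^2$ values of $t$ occur.

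For a set $S$ in this maximum, put $w_j=\sigma_S/\sigma_j$ and $x_j=\sqrt\nu\,t/(2\sigma_j)$. Then $\sum_{j\in S}w_j^2=1$ and $x_j\le\sqrt\nu\,w_j\le2x_j$. Using $|Z_j|\le\sqrt\nu\,w_j+(|Z_j|-x_j)_+$, we obtain
$$F_t\le\sqrt\nu+\frac2{\sqrt\nu}\sum_{j=0}^Kx_j(|Z_j|-x_j)_+.$$
We have $\mathrm E(|Z_j|-x)_+\le2\phi(x)$ for $x\ge0$. Each interval $[2^i,2^{i+1})$ contains at most $\nu+1$ of the $x_j$, and $\sum_{i\in\mathbb Z}2^{i+1}\phi(2^i)<\infty$. Hence $\mathrm EF_t\le c\sqrt\nu$ for a universal constant $c$.

The function $F_t$ is $1$-Lipschitz in $(Z_0,\ldots,Z_K)$, so Gaussian concentration gives $\mathrm P(F_t>\mathrm EF_t+u)\le e^{-u^2/2}$. A union bound yields
$$A\le c\sqrt\nu+\sqrt{2\log\{(K+2)^2/\zeta\}}.$$

*Part (b), lower bound of order $\sqrt\nu$.* Let $B\subset\{1,\ldots,K\}$ consist of $\nu$ indices with $t/2<\sigma_j\le t$. Put $h=\min_{j\in B}\sigma_j/4\ge t/8$. Draw independent uniform signs $\epsilon_j$ for $j\in B\cup\{0\}$. Give $\hat\tau_j$ mean $h\epsilon_j$ for these indices and mean zero otherwise, so that $\tau=h\epsilon_0$.

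Let $\epsilon'$ be a conditionally independent draw from the posterior of $\epsilon$. It has the same joint law with the data as $\epsilon$. Put $S(\epsilon)=\{j\in B:\epsilon_j=\epsilon_0\}$. With probability at least $1-2\zeta\ge0.8$,
$$h\epsilon_0\in C(\boldsymbol b^{S(\epsilon)})\quad\text{and}\quad h\epsilon_0'\in C(\boldsymbol b^{S(\epsilon')}). \tag{A.10}$$

The pairs $(\epsilon_j,\epsilon_j')$ are independent across $j$. The posterior mean of $\epsilon_j$ is $\xi_j=\tanh(h\hat\tau_j/\sigma_j^2)$, and
$$\mathrm E\xi_j^2\le(h/\sigma_j)^2+(h/\sigma_j)^4\le17/256.$$
Each of the outcomes $(1,-1)$ and $(-1,1)$ therefore has probability $(1-\mathrm E\xi_j^2)/4\ge0.23$.

Let $S=S(\epsilon)\cap S(\epsilon')$. Given $\epsilon_0\ne\epsilon_0'$, the size of $S$ stochastically dominates a $\mathrm{Binomial}(\nu,0.23)$ variable, whose median is at least $\lfloor0.23\nu\rfloor$. So, with probability at least $0.23$, both $\epsilon_0\ne\epsilon_0'$ and $|S|\ge\lfloor0.23\nu\rfloor$. This event must intersect (A.10).

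By nesting, there are then data and a set $S$ of at least this size for which $C(\boldsymbol b^S)$ contains $\pm h$. By (A.9), $\ell^*(\boldsymbol b^S)\le zt/\sqrt{|S|}$. Hence
$$R(C)\ge\max\big\{1,\ \lfloor0.23\nu\rfloor^{1/2}/(8z)\big\}.$$

*Part (b), lower bound of order $\sqrt{\log K}$.* We use the standard chi-squared mixture argument, as in Cai and Low (2004). Since $R(C)\ge1$, we may assume that $K\ge16$. Put $u=\sqrt{(\log K)/2}$ and $D=\{j\ge1:\sigma_j\le1/(2u)\}$.

At most $\nu\{1+\log_2(2u)\}$ of the indices $1,\ldots,K$ lie outside $D$. If $|D|<K/2$, then $\nu$ is at least a constant times $\log K$, and the preceding bound suffices. Assume therefore that $|D|\ge K/2$.

Let all means be zero under $\mathrm P_0$. For $j\in D$, let $\mathrm P_j$ give $\hat\tau_0$ and $\hat\tau_j$ the mean $h_j=u\sigma_j\le1/2$, and give all other estimators mean zero. Then
$$\mathrm E_0\Big(\frac{d\mathrm P_i}{d\mathrm P_0}\frac{d\mathrm P_j}{d\mathrm P_0}\Big)=\exp\{h_ih_j+u^2\mathbf 1(i=j)\}.$$
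The uniform mixture of the $\mathrm P_j$ thus has chi-squared divergence at most $e^{1/4}(1+2/\sqrt K)-1<1$ from $\mathrm P_0$. Its total variation distance from $\mathrm P_0$ is therefore at most $1/2$.

Since $\mathrm P_0\{0\in C(\boldsymbol 0)\}\ge0.9$, some $j\in D$ satisfies $\mathrm P_j\{0\in C(\boldsymbol 0)\}\ge0.4>\zeta$. By validity and nesting, $C(\boldsymbol b^{\{j\}})$ contains both $0$ and $h_j$ for some data. Since $\ell^*(\boldsymbol b^{\{j\}})\le z\sigma_j$, we conclude that $R(C)\ge u/(2z)$. ∎
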